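# INVERSE SUBSPACE ITERATION IN NEARLY LINEAR TIME FOR DIAGONALLY DOMINANT M-MATRICES BELOW THE BULK OF THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A preconditioned subspace iteration for the $s$ smallest eigenvalues applies its preconditioner to $s$ vectors in every step. We remove this factor $s$ from the leading term of the cost for symmetric, diagonally dominant M-matrices with polynomially bounded data, on arbitrary graphs. Let the matrix have order $n$ and $m$ nonzero entries, and let $r$ eigenvalues be at most $C\lambda_s$, where $C>4$. For $0<c<1/2-2/C$ and $\varepsilon\ge n^{-1/10}$, a randomized algorithm computes each of $\lambda_1,\dots,\lambda_s$ to relative accuracy $\varepsilon$, with approximate eigenvectors in factored form, in $\tilde O\big(m+\varepsilon^{-37}(s\,n^{1-c}r^c+rs^2)\big)$ arithmetic operations. This is nearly linear once $r/n$ is below a fixed power of $\varepsilon/s$. Under the $k$-cycle hypothesis, the polynomial dependence on $1/\varepsilon$ cannot be replaced by a polylogarithmic one valid for all accuracies.

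## 1. INTRODUCTION

We study the work needed to find the $s$ smallest eigenvalues of

$$Ax=\lambda Mx,\qquad 0<\lambda_1\le\dots\le\lambda_n. \tag{1.1}$$

Here $M$ is a positive diagonal matrix and $A\in\mathbf R^{n\times n}$ has $m$ nonzero entries. We assume that $A$ is *dominant*: it is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Standard finite difference diffusion operators in any dimension are of this kind, and so are positively shifted Laplacians of arbitrary weighted graphs. We also assume, for a constant $c_0$, that

$$\lambda_1\ge n^{-c_0},\quad\text{and the nonzero entries of } A,M \text{ have moduli in } [n^{-c_0},n^{c_0}]. \tag{1.2}$$

Preconditioned inverse iteration for a subspace replaces the matrix $V$ of $s$ Ritz vectors, with Ritz values $\Theta$, by

$$\tilde V=V-B^{-1}(AV-MV\Theta),\qquad \|I-B^{-1}A\|_A\le\gamma<1, \tag{1.3}$$

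and then performs a Rayleigh–Ritz projection. The method was analyzed by Bramble, Pasciak and Knyazev [5]. Neymeyr [19] proved that every Ritz value obeys the sharp estimate of the single-vector iteration. See [4, 24] for later developments.

The aim behind this theory is to make eigenvalue problems as cheap as boundary value problems. Yet each step of (1.3) costs $s$ applications of the preconditioner. For dominant matrices there are preconditioners of nearly linear cost [22, 14]. With them, (1.3) and block Krylov methods [17] still take at least $ms$ operations. For general symmetric matrices that are accessed only through products, a number of products proportional to $s$ is necessary [20].

We show that dominant matrices allow much less. Fix $C>4$ and $0<c<\frac12-\frac2C$, and put

$$r=\#\{i:\lambda_i\le C\lambda_s\}. \tag{1.4}$$

For $n^{-1/10}\le\varepsilon\le1/2$, Theorem 4.4 computes all of $\lambda_1,\dots,\lambda_s$, with multiplicities, to relative accuracy $\varepsilon$ in

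$$\tilde O\big(m+\varepsilon^{-37}(s\,n^{1-c}r^c+rs^2)\big) \tag{1.5}$$

operations, with high probability. The symbol $\tilde O$ hides powers of $\log n$. Neither $s$ nor $\varepsilon$ multiplies $m$, and (1.5) is $\tilde O(m)$ whenever

$$r\le n\,(\varepsilon/s)^{37/c}. \tag{1.6}$$

Condition (1.6) says that $C\lambda_s$ lies below the bulk of the spectrum. It involves no spectral gap and no geometry. If $r\le n^{1-a}$ for a fixed $a>0$, then both $s$ and $1/\varepsilon$ may be positive powers of $n$. The algorithm also returns approximate eigenvectors in a factored form, from which any one of them, or any linear combination, can then be evaluated in nearly linear time.

To our knowledge, no earlier method for this class reaches relative accuracy $\varepsilon$ in all $s$ eigenvalues without the cost $ms$. Numerical upscaling [16] reduces the dimension by means of a coarse mesh and elliptic estimates. Estimators of the spectral distribution [7] apply to general graphs, but they control an average error and do not locate individual eigenvalues.

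Our algorithm carries out shifted inverse subspace iteration from random coordinate vectors, without forming the iterates. It has three ingredients.

1. The shifted inverse is replaced by a nonnegative matrix $P$ whose rows can be sampled quickly. The cost of constructing $P$ does not depend on its accuracy.
2. A diagonal scaling turns $P$ into a random walk in whose natural weights all relevant eigenvectors are flat.
3. The Gram matrix of the iterate is estimated from collisions of two independent families of walks. Flatness gives a bound in the spectral norm with far fewer than $n$ walks, when $r/n$ is small.

Several ideas come from elsewhere. Collision estimates go back to Goldreich and Ron [11]. The works closest to ours are [6, 10], which estimate Gram matrices of random walks in order to test or exploit cluster structure. There the walks are simulated edge by edge. Subspace iteration with randomly sparsified iterates is studied in [12]. Shortcutting of walks is due to Kelner and Mądry [13], and walks stopped at a random vertex set are used in [8]. We also rely on the sparsifier of Li and Schild [15].

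Section 2 collects the known tools. Section 3 constructs $P$. Section 4 analyzes the compressed iteration and proves the central Theorem 4.4. Section 5 gives a conditional lower bound for high accuracy, and Section 6 treats an example.

## 2. PRECONDITIONERS AND PROBABILISTIC TOOLS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathbf 1$ for a vector of ones. The sign $\le$ between vectors or matrices is meant entrywise, and $\preceq$ is the order of quadratic forms. Indices are also called vertices.

We put $L=\ln n$ and assume that $n$ is sufficiently large. Constants may depend on $c_0$, $C$ and $c$. We count operations in exact real arithmetic. "With high probability" (w.h.p.) means with probability $1-n^{-\Omega(1)}$. A quantity is *negligible* if it can be made smaller than any prescribed fixed power of $1/n$ at the price of a constant factor in the cost.

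**Theorem 2.1.** *Let $W$ be dominant, of order $O(n)$, with $O(m)$ nonzero entries and with bounds of the form (1.2). The following hold w.h.p.*

(a) *A preconditioner with $\|I-B^{-1}W\|_W\le1/2$ can be constructed and applied in $\tilde O(m)$ operations. Hence linear systems in $W$ can be solved with negligible error in $\tilde O(m)$ operations.*

(b) *Let $Z$ be the Schur complement of $W$ onto a set of $t$ vertices, and let $1/n\le\xi\le1/2$. In $\tilde O(m+t\xi^{-4})$ operations one can compute a dominant matrix $\tilde Z$ with $\tilde O(t\xi^{-2})$ nonzero entries and*
$$(1-\xi)Z\preceq\tilde Z\preceq(1+\xi)Z .$$

*Proof.* Adding a ground vertex turns $W$ into the Laplacian of a connected graph. Part (a) is then Theorem 3.1 of [14]; see also [22].

For (b), take the $t$ vertices and the ground as terminals. Li and Schild [15] construct a reweighted minor with $\tilde O(t\xi^{-2})$ edges that preserves the Schur complement onto the terminals within $1\pm\xi/3$. Their cost is $\tilde O(m)$ plus that of random spanning tree generation, independently of $\xi$. Such a tree can be generated in $\tilde O(m)$ operations [2].

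Now apply the algorithm of [9] to the minor. On a graph with $n'$ vertices and $m'$ edges, it returns a Laplacian on the terminals with $\tilde O(t\xi^{-2})$ edges that approximates the Schur complement within $1\pm\xi/3$. Its cost is $\tilde O(m'+n'\xi^{-2})$. $\square$

We also use the following standard estimates; see [23] for the first two.

**Lemma 2.2.** *Statements (a) and (b) fail only with negligible probability.*

(a) (Chernoff) *A sum of independent random variables with values in $[0,b]$ and total expectation at most $e$ is $O(e+bL)$.*

(b) (Bernstein) *Let $Z_j$ be independent random matrices of size $n^{O(1)}$ with $\|Z_j\|\le b$. Suppose that $\sum\mathbf EZ_jZ_j^T$ and $\sum\mathbf EZ_j^TZ_j$ have norm at most $v$. Then*
$$\Big\|\sum(Z_j-\mathbf EZ_j)\Big\|=O(\sqrt{vL}+bL).$$

(c) (Schur test) *If $Y\ge0$, $Yy\le az$ and $Y^Tz\le by$ for positive vectors $y,z$, then $\|Y\|^2\le ab$.*

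## 3. AN APPROXIMATE INVERSE THAT CAN BE SAMPLED

Fix a shift $\sigma$ between $n^{-O(1)}$ and $n^{O(1)}$ and an accuracy $\zeta\in[n^{-1/9},L^{-2}]$. Let

$$W=M+A/\sigma=\Delta-F,\qquad R=M^{1/2}W^{-1}M^{1/2}, \tag{3.1}$$

where $\Delta$ is the diagonal of $W$ and $F\ge0$. The eigenvalues of $R$ are $\sigma/(\lambda_i+\sigma)$.

Put $\vartheta=\zeta/9$ and $p=\vartheta^8$. Include each vertex in a set $\mathcal T$ independently with probability $p$. W.h.p. $\mathcal T$ is nonempty and has at most $2pn$ elements. We use the following notation:

- $\mathcal J$ is the complement of $\mathcal T$;
- $E$ is the matrix of the coordinate vectors of $\mathcal T$;
- $G\ge0$ is the inverse of $W_{\mathcal J\mathcal J}$, padded with zeros;
- $S$ is the Schur complement of $W$ onto $\mathcal T$.

Block elimination gives

$$W^{-1}=G+HS^{-1}H^T,\qquad H=(I+GF)E\ge0,\qquad WH=ES. \tag{3.2}$$

We first replace $S^{-1}$ by a sparse nonnegative matrix.

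**Lemma 3.1.** *W.h.p., $\tilde O(m)$ operations yield a symmetric matrix $\Gamma\ge0$ with $\tilde O(n)$ nonzero entries such that*
$$\|M^{1/2}H(\Gamma-S^{-1})H^TM^{1/2}\|\le4\vartheta .$$

*Proof.* Let $D_0=\operatorname{diag}(H^TM\mathbf 1)$. From $W\mathbf 1\ge0$ we get $H\mathbf 1\le\mathbf 1$. The row sums of the nonnegative matrix $H^TMH$ are therefore bounded by those of $D_0$, so $H^TMH\preceq D_0$. Moreover, $S$ has nonpositive off-diagonal entries and
$$S\mathbf 1=H^TW\mathbf 1\ge H^TM\mathbf 1 .$$
Thus $D_0\preceq S$.

The diagonal entries of $D_0$ are at least $n^{-c_0}$. One solve with $W_{\mathcal J\mathcal J}$ therefore gives a diagonal $D$ with $D_0/2\le D\le D_0$, and

$$\tfrac12H^TMH\preceq D\preceq S. \tag{3.3}$$

The matrix
$$\begin{pmatrix}W+\vartheta EDE^T&-\vartheta ED\\-\vartheta DE^T&\vartheta D\end{pmatrix}$$
is dominant. Its Schur complement onto the second block is
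$$Z=\vartheta D-\vartheta^2D(S+\vartheta D)^{-1}D\preceq\vartheta D .$$
Compute $\tilde Z$ by Theorem 2.1(b) with $\xi=\vartheta^2$. The cost is $\tilde O(m+pn\vartheta^{-8})=\tilde O(m)$. Set
$$\Gamma=\vartheta^{-2}D^{-1}\big((1+\vartheta^2)\vartheta D-\tilde Z\big)D^{-1}.$$
The off-diagonal entries of $\Gamma$ are nonnegative because $\tilde Z$ is dominant. The diagonal entries are nonnegative because $\tilde Z\preceq(1+\vartheta^2)\vartheta D$.

The matrix
$$\Gamma-(S+\vartheta D)^{-1}=\vartheta^{-2}D^{-1}(\vartheta^3D+Z-\tilde Z)D^{-1}$$
lies between $0$ and $2\vartheta D^{-1}$ in the order $\preceq$. By (3.3), $S^{-1}-(S+\vartheta D)^{-1}$ lies between $0$ and $\vartheta D^{-1}$. Hence
$$\|D^{1/2}(\Gamma-S^{-1})D^{1/2}\|\le2\vartheta .$$
The claim follows, since $\|M^{1/2}HD^{-1/2}\|^2\le2$ by (3.3). $\square$

Define

$$P_0=\frac1{1+4\vartheta}\,M^{1/2}\big(G+(I+GF)E\,\Gamma E^T(I+FG)\big)M^{1/2}. \tag{3.4}$$

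Then $\|P_0\|\le1$ and $\|P_0-R\|\le8\vartheta$. All factors in (3.4) are nonnegative and have norm $n^{O(1)}$. Apart from $G$, they are sparse.

To handle $G$, give a walk $u_0,\dots,u_j$ the weight
$$\prod_{i=0}^{j-1}F_{u_iu_{i+1}}\Big/\prod_{i=0}^{j}\Delta_{u_iu_i}.$$
By the Neumann series, $(W^{-1})_{uv}$ is the total weight of the walks from $u$ to $v$, and $G_{uv}$ is the weight of those that avoid $\mathcal T$. Let $G_k$ retain only the walks that avoid $\mathcal T$ and visit at most $k$ distinct vertices. This matrix is symmetric. Averaging over $\mathcal T$ gives
$$0\le\mathbf E(G-G_k)\le(1-p)^kW^{-1}.$$
For a suitable $k=O(L/p)$, Markov's inequality shows that $G-G_k$ is negligible w.h.p.

Let $P$ be the matrix (3.4) with $G$ replaced by $G_k$. Then $0\le P\le P_0$, and $P_0-P$ is negligible.

Next we explain how to sample from $P$. Let $Y\ge0$ be a matrix, and let $y,z\ge0$ be vectors with $Yy\le z$. A *selector* for $(Y,y,z)$ is a procedure which, given $u$ with $z_u>0$, returns $v$ with probability $Y_{uv}y_v/z_u$ and otherwise fails. Four rules are immediate.

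- Calling selectors for $(Y_1,y',z)$ and $(Y_2,y,y')$ in succession gives one for $(Y_1Y_2,y,z)$.
- Choosing between selectors for $(Y_1,y,z')$ and $(Y_2,y,z'')$, with odds $z'_u:z''_u$, gives one for $(Y_1+Y_2,y,z'+z'')$.
- The vector $z$ can be increased by failing more often.
- For a sparse $Y$ and $z=Yy$, stored partial sums give a selector that costs $O(L)$ per call.

**Lemma 3.2.** *Let $y\ge0$ have norm $n^{O(1)}$. In $\tilde O(m)$ operations one can compute $z\ge Gy$, with $z-Gy$ negligible, and a selector for $(G_k,y,z)$ that costs $\tilde O(k^4)$ per call.*

*Proof.* Let $\iota>0$ be negligible. Solve $W_{\mathcal J\mathcal J}z_{\mathcal J}=y_{\mathcal J}+\iota\mathbf 1$ with a residual smaller than $\iota$ in each component, and put $z=0$ on $\mathcal T$. Then $Wz>y$ and $z>0$ on $\mathcal J$.

Consider the chain on $\mathcal J$ which, at a vertex $a$,

- moves to $b$ with probability $F_{ab}z_b/(\Delta_{aa}z_a)$;
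- stops and returns $a$ with probability $y_a/(\Delta_{aa}z_a)$;
- fails otherwise.

The first two alternatives have total probability less than one. The probability of following a given walk from $u$ to $v$ and then stopping is its weight times $y_v/z_u$. If we also fail upon reaching a $(k+1)$st distinct vertex, we obtain the required selector.

The walk may be very long, so we skip its moves among vertices already visited. Let $\mathcal K$ be the visited set, $a$ the current vertex, and $\Pi$ the transition matrix restricted to $\mathcal K$. Consider the first event that is not a move within $\mathcal K$. It is a specified event at $b\in\mathcal K$ with probability $((I-\Pi)^{-1})_{ab}$ times the one-step probability of that event.

Computing $(I-\Pi)^{-1}$ costs $\tilde O(k^3)$. Removing $\mathcal K$ splits each sorted adjacency list into at most $k+1$ intervals. The event can thus be drawn from stored partial sums in $\tilde O(k^2)$ operations. There are at most $k$ such rounds. $\square$

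**Theorem 3.3.** *Let $\rho=1+1/L$. W.h.p., the construction above takes $\tilde O(m)$ operations and defines a symmetric $P\ge0$ with $\|P\|\le1$ and $\|P-R\|\le\zeta$. Moreover:*

(a) *Products with $P$ can be formed with negligible error in $\tilde O(m)$ operations.*

(b) *Let $g$ have entries between $n^{-O(1)}$ and $n^{O(1)}$. In $\tilde O(m)$ operations one can compute a vector $w$ with*
$$w\ge g,\qquad |w|=O(L)\,|g|,\qquad Pw\le\rho w,$$
*and a selector for $(P,w,\rho w)$ that costs $\tilde O(\zeta^{-32})$ per call.*

*Proof.* The norm bounds follow from those for $P_0$. For (a), apply $P_0$ by means of Theorem 2.1(a).

For (b), let $w^*=2(I-P_0/\rho)^{-1}g$. Then
$$w^*\ge2g,\qquad |w^*|\le2(L+1)|g|,\qquad P_0w^*=\rho w^*-2\rho g .$$
Summing $O(L^2)$ terms of the Neumann series gives $w$ with negligible error. In particular, $w\ge g$ and $P_0w\le\rho w-g$.

Now evaluate (3.4) on $w$ from right to left, using Lemma 3.2 for each occurrence of $G$. The four rules produce a selector for $(P,w,z)$, where $z-P_0w$ is negligible. Hence $z\le\rho w$, and we may increase $z$ to $\rho w$. A call costs $\tilde O(k^4)=\tilde O(\zeta^{-32})$. $\square$

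## 4. THE COMPRESSED SUBSPACE ITERATION

Let $P$ be given by Theorem 3.3, with eigenvalues $1\ge x_1\ge\dots\ge x_n\ge-\zeta$. Fix constants

$$0<\delta_1<\delta<1,\qquad \mu=\delta^{(1-2c)/4}. \tag{4.1}$$

Until Theorem 4.4, $r$ denotes any number with $s\le r\le n$ such that at most $r$ eigenvalues of $P$ exceed $\delta_1$. The algorithm does not need to know $r$. Let $U\in\mathbf R^{n\times d}$ contain orthonormal eigenvectors for the eigenvalues $x_i>\delta$.

### 4.1. The initial block

Take a polynomial $h$ of degree $O(L)$ with $|h|\le1$ on $[-1,1]$, with $h\ge1/2$ on $[\delta,1]$, and with $|h|\le1/n$ on $[-1,\delta_1]$. A Bernstein polynomial of a step function has these properties.

As in [21], apply $h(P)$ to $O(L)$ Gaussian vectors. W.h.p. this gives estim$a_v$ of all the numbers $|h(P)e_v|^2$ within a factor two, up to a negligible additive error. Put
$$\Lambda=s+8\sum_va_v,\qquad \ell_v=8a_v+\Lambda/n,\qquad \kappa=1+n/\Lambda .$$
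Then $\ell_v\ge|U^Te_v|^2$, $\ \Lambda\le\sum_v\ell_v\le2\Lambda$, and $\Lambda=O(r)$.

Apply Theorem 3.3(b) with $g_v=(L/\zeta)\sqrt{\ell_v}$. Enlarge $w$ by a common factor of at most $\sqrt2$ so that $t=|w|^2$ is an integer. This does not affect the selector. We now have

$$|U^Te_v|\le\frac\zeta L\,w_v,\qquad w_v^2\ge\frac1\kappa,\qquad Pw\le\rho w,\qquad s\le t=\tilde O(\Lambda\zeta^{-2}). \tag{4.2}$$

The first inequality is the flatness mentioned in the introduction.

Let $q$ be the least integer with $\delta^q\le\zeta/(\kappa L^2)$, and define
$$\nu=\mu^{2q}=(\delta^q)^{1/2-c},\qquad \Phi=\operatorname{diag}(x_1^{2q},\dots,x_d^{2q}).$$
Since $q=O(L)$, we have $\rho^q=O(1)$.

Draw vertices $u_1,\dots,u_t$ independently, taking $u$ with probability $w_u^2/t$. The initial block and its $q$th iterate are

$$X_0=[e_{u_1}/w_{u_1},\dots,e_{u_t}/w_{u_t}],\qquad X=P^qX_0. \tag{4.3}$$

Note that $\mathbf EX_0X_0^T=I$. We write $U_0=X_0^TU$ and $P_*=P^{2q}-U\Phi U^T$.

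**Lemma 4.1.** *W.h.p.*

$$\|U_0^TU_0-I\|\le\zeta,\qquad \|P_*X_0\|\le\zeta\nu,\qquad \|X_0^TP_*X_0\|\le\zeta\nu, \tag{4.4}$$

$$0\le X_{vi}\le w_v,\qquad X^Tw\le\rho^q\mathbf 1,\qquad X\mathbf 1\le O(L)\,w. \tag{4.5}$$

*Proof.* The matrix $U_0^TU_0$ has expectation $I$. By (4.2), it is a sum of independent positive semidefinite matrices of norm at most $\zeta^2/L^2$. Lemma 2.2(b) gives the first bound.

Each entry of the diagonal matrix $X_0X_0^T$ is a sum of independent terms in $[0,\kappa]$ with total expectation one. Hence $\|X_0\|^2=O(\kappa L)$. The other two bounds in (4.4) now follow from
$$\|P_*\|\le\delta^{2q}\le\frac{\zeta\nu}{\kappa L^2}.$$

By (4.2) and the choice of $q$,
$$(P^q)_{uv}\le|U^Te_u|\,|U^Te_v|+\delta^q\le w_uw_v .$$
This proves $X_{vi}\le w_v$. The bound on $X^Tw$ follows from $P^qw\le\rho^qw$. Finally, $(X\mathbf 1)_v/w_v$ is a sum of independent terms in $[0,1]$, with total expectation $(P^qw)_v/w_v\le\rho^q$. Apply Lemma 2.2(a). $\square$

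### 4.2. The Gram matrix

Let

$$N=\Big\lceil L^4\big((\zeta\nu)^{-2}+\sqrt\kappa\,(\zeta\nu)^{-1}\big)\Big\rceil .$$

Since $1/\nu=\tilde O((\kappa/\zeta)^{1/2-c})$, we have $N=\tilde O(\zeta^{-3}\kappa^{1-c})$. Therefore

$$tN=\tilde O(\zeta^{-5}n^{1-c}r^c). \tag{4.6}$$

From each $u_i$ run $N$ independent walks, each consisting of $q$ calls of the selector. Such a walk ends at $v$ with probability $\rho^{-q}X_{vi}w_v$. In that case it adds the vector

$$\eta=\frac{\rho^q}{Nw_v}\,e_v \tag{4.7}$$

to column $i$ of a matrix $X_1$. A walk that fails adds $\eta=0$. Given $X_0$, we have $\mathbf EX_1=X$.

Form $X_2$ in the same way from a second, independent family of walks with the same starting vertices, and put

$$K=\tfrac12(X_1^TX_2+X_2^TX_1). \tag{4.8}$$

We keep $K$ in this form, so a product with $K$ costs $O(tN)$. The matrices $X_1$ and $X_2$ may have mostly zero rows and be far from $X$. Their product is nevertheless accurate.

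**Lemma 4.2.** *W.h.p., $\|K-X^TX\|\le\zeta\nu$.*

*Proof.* Condition on an $X_0$ for which (4.5) holds, and put $\beta=L(1+\kappa/N)$. Call an $n\times t$ matrix $Y\ge0$ *balanced* if

$$Y\mathbf 1\le O(\beta)\,w,\qquad Y^Tw\le\rho^q\mathbf 1,\qquad X^TY\mathbf 1\le O(L)\,\mathbf 1. \tag{4.9}$$

By (4.5), $X$ is balanced.

We claim that $X_1$ is balanced w.h.p. The middle condition holds because $w^T\eta\le\rho^q/N$ for every walk. The number $(X_1\mathbf 1)_v/w_v$ is a sum of independent terms in $[0,\rho^q\kappa/N]$, with total expectation $O(L)$. Because $X_{vi}\le w_v$, the number $(X^TX_1\mathbf 1)_i$ is a sum of independent terms in $[0,\rho^q]$, also with total expectation $O(L)$. Lemma 2.2(a) proves the claim.

Now let $Y$ be balanced and independent of the walks that form $X_j$, where $j\in\{1,2\}$. The matrix $Y^TX_j$ is the sum, over these walks, of the independent matrices $Z=(Y^T\eta)e_i^T$. By (4.7) and (4.9),
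$$\|Z\|=|Y^T\eta|\le\mathbf 1^TY^T\eta=O(\beta/N).$$
The matrix $\sum\mathbf EZ^TZ$ is diagonal. Its $i$th entry is
$$N\,\mathbf E|Y^T\eta|^2\le O(\beta/N)\,N\,\mathbf E(\mathbf 1^TY^T\eta)=O(\beta/N)\,(X^TY\mathbf 1)_i=O(L\beta/N).$$
For the other variance, summing over all walks gives
$$\sum\mathbf E\eta\eta^T=\operatorname{diag}\Big(\frac{\rho^q(X\mathbf 1)_v}{Nw_v}\Big)\preceq O(L/N)\,I .$$
The Schur test gives $\|Y\|^2=O(\beta)$. Thus $\|\sum\mathbf EZZ^T\|=O(L\beta/N)$ as well.

The choice of $N$ ensures $\beta/N\le2(\zeta\nu)^2/L^3$. Hence Lemma 2.2(b) yields
$$\|Y^T(X_j-X)\|=O\big(L\sqrt{\beta/N}\big)=O(\zeta\nu/\sqrt L).$$
Apply this bound to both terms of
$$X_1^TX_2-X^TX=(X_1-X)^TX+X_1^T(X_2-X). \qquad\square$$

### 4.3. Eigenvalues and eigenvectors

We now perform $O(L/\zeta)$ steps of ordinary subspace iteration with $K+\nu I$, starting from $s$ Gaussian vectors. Let $Z\in\mathbf R^{t\times s}$ contain the resulting orthonormal Ritz vectors of $K$. Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_s)$ contain the Ritz values in decreasing order. Put
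$$\xi_i=\max(\omega_i,\nu)^{1/(2q)},\qquad \Xi=\operatorname{diag}(\xi_1,\dots,\xi_s).$$

**Theorem 4.3.** *W.h.p., the computation takes $\tilde O(m+\zeta^{-37}(s\,n^{1-c}r^c+rs^2))$ operations, and*

$$|\xi_i-\max(x_i,\mu)|=O(\zeta),\qquad i=1,\dots,s. \tag{4.10}$$

*If $\xi_s>\mu$, then $V_0=P^{2q}X_0Z\Omega^{-1}$ satisfies*

$$\|V_0^TV_0-I\|=O(\zeta),\qquad \|PV_0-V_0\Xi\|=O(L\zeta). \tag{4.11}$$

*Proof.* Constructing $P$ and $w$ costs $\tilde O(m)$. The walks cost $\tilde O(\zeta^{-32}tN)$. The subspace iteration costs $\tilde O(\zeta^{-1}(stN+ts^2))$. Together with (4.2) and (4.6), this gives the operation count.

Let $K_0=U_0\Phi U_0^T$. Since $X^TX=K_0+X_0^TP_*X_0$, Lemmas 4.1 and 4.2 give

$$\|K-K_0\|\le2\zeta\nu. \tag{4.12}$$

Put $f_i=x_i^{2q}$ for $i\le d$, and $f_i=0$ otherwise. The nonzero eigenvalues of $K_0$ are those of $\Phi^{1/2}U_0^TU_0\Phi^{1/2}$. By (4.4) and (4.12), the $i$th largest eigenvalue of $K$ differs from $f_i$ by at most $\zeta f_i+2\zeta\nu$. In particular, $K+\nu I$ is positive definite with condition number $n^{O(1)}$.

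Lemma A.1 now gives

$$|\omega_i-f_i|=O(\zeta)(f_i+\nu),\qquad \|KZ-Z\Omega\|=O(\zeta)(f_s+\nu). \tag{4.13}$$

Thus $\max(\omega_i,\nu)=(1+O(\zeta))\max(x_i,\mu)^{2q}$, which implies (4.10).

Suppose that $\xi_s>\mu$, so that $\omega_s>\nu$ and $f_s+\nu=O(\omega_s)$. Let $Q=\Phi U_0^TZ\Omega^{-1}$. By (4.4), (4.12) and (4.13),
$$\|V_0-UQ\|\le\zeta,\qquad \|U_0Q-Z\|=\|(K_0Z-Z\Omega)\Omega^{-1}\|=O(\zeta).$$
The first bound in (4.4) then shows that $\|Q^TQ-I\|=O(\zeta)$. This proves the first part of (4.11). It also shows that
$$Q'=U_0^TZ-Q=\Phi^{-1}Q\Omega-Q$$
has norm $O(\zeta)$.

Entrywise, $Q'_{ji}=((\xi_i/x_j)^{2q}-1)Q_{ji}$. Hence

$$\Big(\frac{\xi_i}{x_j}-1\Big)Q_{ji}=\psi(\ln\xi_i-\ln x_j)\,Q'_{ji},\qquad \psi(a)=\Big(\sum_{l=0}^{2q-1}e^{la}\Big)^{-1}. \tag{4.14}$$

The arguments of $\psi$ lie in a fixed bounded interval, and $|\psi|\le1$, $|\psi'|\le2q$. Extend $\psi$ from that interval to a periodic function by reflection. By Parseval's identity and Cauchy's inequality, the moduli of its Fourier coefficients sum to $O(q)$.

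Each Fourier mode acts on $Q'$ in (4.14) by multiplication with unitary diagonal matrices on both sides. The matrix in (4.14) therefore has norm $O(q\zeta)$. Multiplying its $j$th row by $x_j\le1$ gives $\|UQ\Xi-PUQ\|=O(L\zeta)$, and the second part of (4.11) follows. $\square$

It remains to choose the shifts and return to the pencil (1.1). This gives the central result.

**Theorem 4.4.** *Fix $C>4$ and $0<c<\frac12-\frac2C$. Let $A$ be dominant and $M$ positive diagonal, subject to (1.2). Let $1\le s\le n$ and $n^{-1/10}\le\varepsilon\le1/2$, and define $r$ by (1.4).*

*There is a randomized algorithm with input $A,M,s,\varepsilon$ which, w.h.p., uses*
$$\tilde O\big(m+\varepsilon^{-37}(s\,n^{1-c}r^c+rs^2)\big)$$
*operations and returns $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s)$ and a factored matrix $V\in\mathbf R^{n\times s}$ such that*

$$|\theta_i-\lambda_i|\le\varepsilon\lambda_i,\qquad i=1,\dots,s, \tag{4.15}$$

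$$\|V^TMV-I\|\le\varepsilon,\qquad \|M^{-1/2}(AV-MV\Theta)\|\le\varepsilon\lambda_s. \tag{4.16}$$

*A product of $V$ or $V^T$ with a vector can be formed with negligible error in $\tilde O(m+\varepsilon^{-2}rs)$ operations.*

*Proof.* With $\mu$ as in (4.1), the ratio $(1/\delta-1)/(1/\mu-1)$ tends to $4/(1-2c)<C$ as $\delta\to1$. We can therefore fix constants
$$0<\delta_2<\delta_1<\delta<\mu<\mu_1<\mu_2<1$$
with

$$1/\delta_2-1\le C\,(1/\mu_2-1). \tag{4.17}$$

Fix $b>1$ with $b\mu_1<\mu_2$, and put $\zeta=\varepsilon/L^2$.

Run the procedure of Theorem 4.3 for the shifts $\sigma=\mu n^{-c_0}b^j$, $j=0,1,\dots$. An index $i$ is *accepted* at the first shift with $\xi_i\ge\mu_1$, and we then set
$$\theta_i=\sigma(1/\xi_i-1).$$
We stop when $s$ is accepted. Since $\xi_1\ge\dots\ge\xi_s$, all smaller indices have been accepted by then.

Let $y_i=\sigma/(\lambda_i+\sigma)$, so that $|x_i-y_i|\le\zeta$. We show by induction over the shifts that $y_i\le\mu_2$ for every index $i\le s$ not accepted earlier, and that Theorem 4.3 applies with the $r$ of (1.4).

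At the first shift, $y_i\le\mu$. Whenever $y_s\le\mu_2$, we have $\sigma\le\lambda_s/(1/\mu_2-1)$. If in addition $x_l>\delta_1$, then $y_l\ge\delta_2$, and (4.17) gives
$$\lambda_l\le\sigma(1/\delta_2-1)\le C\lambda_s .$$
So at most $r$ eigenvalues of $P$ exceed $\delta_1$, and Theorem 4.3 applies. If $i$ is still not accepted, (4.10) gives $y_i\le\mu_1+O(\zeta)$. The next shift multiplies $y_i$ by at most $b$, so $y_i\le\mu_2$ remains true. This completes the induction.

By (4.10), $s$ is accepted once $y_s$ exceeds $\mu_1$ by a suitable multiple of $\zeta$. Since $\lambda_s\le n^{O(1)}$, there are $O(L)$ shifts. This proves the operation count.

When $i$ is accepted, (4.10) implies $|\xi_i-y_i|=O(\zeta)$. Since $y_i\le\mu_2$, we also have $\sigma=O(\lambda_i)$. Hence $|\theta_i-\lambda_i|=O(\zeta\lambda_i)$, which proves (4.15).

At the last shift, $\xi_s>\mu$ and $\sigma=O(\lambda_s)$. Take one more step of inverse iteration and define

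$$V_1=RV_0\Xi^{-1},\qquad V=M^{-1/2}V_1=M^{-1/2}RP^{2q}X_0Z\Omega^{-1}\Xi^{-1}. \tag{4.18}$$

By (4.11) and $\|P-R\|\le\zeta$, we have $\|V_1-V_0\|=O(L\zeta)$. This gives the first bound in (4.16).

With $\hat A=M^{-1/2}AM^{-1/2}$ we have $(\hat A+\sigma I)R=\sigma I$. Therefore
$$\hat AV_1-V_1\,\sigma(\Xi^{-1}-I)=\sigma(V_0-V_1)\Xi^{-1},$$
and the right-hand side has norm $O(L\zeta\lambda_s)$. By (4.10), the $i$th diagonal entry of $\sigma(\Xi^{-1}-I)$ differs from $\lambda_i$, and hence from $\theta_i$, by $O(\zeta\lambda_s)$. This gives the second bound in (4.16).

Finally, a product with (4.18) or its transpose needs $O(ts)$ operations, $2q$ products with $P$, and one solve with $W$. $\square$

The restriction $\varepsilon\ge n^{-1/10}$ loses nothing, since for smaller $\varepsilon$ the stated cost already pays for a dense diagonalization.

Estimate (4.16) also controls single eigenvectors. Suppose that $\lambda_i$, $i\le s$, is separated from all other eigenvalues by $\tau\lambda_s$, with $\tau\ge2\varepsilon$. Expanding $Ve_i$ in eigenvectors shows that its $M$-angle with the $i$th eigenvector is $O(\varepsilon/\tau)$.

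## 5. THE DEPENDENCE ON THE ACCURACY

A linearly convergent iteration pays only a factor $\log(1/\varepsilon)$ for accuracy. The next theorem gives evidence that this advantage cannot be combined with any polynomial saving in the factor $s$.

The *$k$-cycle hypothesis* [3] states that for every $a>0$ there is a $k$ such that directed cycles of length $k$, in graphs with $m$ arcs, cannot be detected in time $O(m^{2-a})$. We take it to include randomized algorithms. Our reduction follows the idea, used for triangles in [18], of reading a cycle count from a spectral sum.

**Theorem 5.1.** *Fix $C>1$, $0<\alpha\le1$ and $b\ge1$. Consider dominant matrices with $M=I$ and $\lambda_{s+1}>C\lambda_s$. Suppose that, for every $c_0$ in (1.2), some algorithm attains (4.15) on these matrices for every $\varepsilon>0$, with probability at least $2/3$, in time*

$$(ms^{1-\alpha}+s^b)\log^{O(1)}(n/\varepsilon). \tag{5.1}$$

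*Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in randomized time $\tilde O(m^{2-\alpha/b})$. This contradicts the $k$-cycle hypothesis.*

*Proof.* By color coding [1], we may assume that the vertices form layers $0,\dots,k-1$, and that each arc leads from a layer to the next one modulo $k$. We may also assume that $k$ is odd, by subdividing the arcs between two layers. Removing or adding isolated vertices, we work with graphs of order $n=\Theta(m)$.

Split layer $0$ into $O(m^{1-1/b})$ groups of at most $m^{1/b}$ vertices. Fix one group, of size $s$, and delete the arcs at all other vertices of layer $0$. Let $F$ be the adjacency matrix of the remaining graph, with directions ignored. Let $D$ be diagonal, with entry $1$ on the group and $3C$ elsewhere.

For $0\le z\le1/(2n)$, the matrix $D-zF$ is dominant and satisfies $\lambda_{s+1}>C\lambda_s$. The sum of its $s$ smallest eigenvalues is
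$$\varphi(z)=\frac1{2\pi i}\oint_{|\omega-1|=1}\omega\,\operatorname{tr}(\omega I-D+zF)^{-1}\,d\omega=\sum_{j\ge0}\varphi_jz^j .$$
The integral is bounded by $4n$ for complex $|z|\le1/(2n)$. Hence $|\varphi_j|\le4n(2n)^j$. Expanding the resolvent and integrating by parts gives
$$\varphi_k=\frac{(-1)^k}{2\pi ik}\oint_{|\omega-1|=1}\operatorname{tr}\big((\omega I-D)^{-1}F\big)^k\,d\omega .$$

Along a closed walk of length $k$, the layer changes $\pm1$ sum to a multiple of $k$. As $k$ is odd, they all have the same sign. The walk is therefore a directed $k$-cycle or its reverse, and it meets the group exactly once. Each cycle gives $2k$ such walks, each of weight $(\omega-1)^{-1}(\omega-3C)^{1-k}$. If $\mathcal N$ cycles meet the group, then
$$\varphi_k=-2(3C-1)^{1-k}\,\mathcal N .$$

With $h=n^{-k-3}$, the $k$th forward difference is
$$\sum_{j=0}^k(-1)^{k-j}\binom kj\varphi(jh)=h^k\big(k!\,\varphi_k+O(1/n)\big).$$
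Thus $k+1$ eigenvalue computations with $\varepsilon=h^k/n^2$ decide whether $\mathcal N=0$. Repetition and taking medians make the failure probability negligible. The numbers involved need only $O(\log n)$ bits. Each group costs $\tilde O(m^{1+(1-\alpha)/b})$, and summing over the groups proves the claim. $\square$

For $r=s$, Young's inequality gives $s\,n^{1-c}r^c\le n+s^{1+1/c}$. A version of (1.5) with $\varepsilon^{-37}$ replaced by a power of $\log(1/\varepsilon)$, valid for all $\varepsilon$, would therefore be of the form (5.1).

## 6. AN EXAMPLE

Let $A$ be the $(2d+1)$-point discretization of $-\operatorname{div}(a\nabla u)$ on the unit cube of fixed dimension $d$, with Dirichlet boundary conditions, and let $M=I$. The coefficients on the grid edges may be arbitrary numbers in $[1,a_*]$, where $a_*\le n^{O(1)}$. Here $m=O(n)$.

For $a\equiv1$, the explicit formula for the eigenvalues shows that $\lambda_i$ lies between two constant multiples of $i^{2/d}$. By the minmax principle, the variable coefficient increases each eigenvalue by a factor between $1$ and $a_*$. Hence
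$$r=O(a_*^{d/2}s).$$

If the contrast $a_*$ is bounded, then $C$ may be any constant. For every $c<1/2$ the cost is
$$\tilde O\big(n+\varepsilon^{-37}(n^{1-c}s^{1+c}+s^3)\big).$$
At fixed accuracy this is nearly linear for $s\le n^{1/3-\alpha}$, for any fixed $\alpha>0$. A single step of (1.3) costs at least $ns$, as does merely storing its iterate.

If the contrast is as large as $a_*=n^{1/d}$, take $C=10$ and $c=1/4$. The cost is then
$$\tilde O\big(n+\varepsilon^{-37}(n^{7/8}s^{5/4}+n^{1/2}s^3)\big).$$
This is still nearly linear for $s$ and $1/\varepsilon$ up to a small fixed power of $n$. The grid has served only to estimate $r$; the algorithm makes no use of it.

## 7. CONCLUSION

For dominant matrices with polynomially bounded data, the $s$ smallest eigenpairs can be approximated with only polylogarithmically many nearly linear computations on the full matrix. The remaining work is done on a compressed problem. Under condition (1.6), the total cost agrees with that of one preconditioned linear solve, up to logarithmic factors. Under the $k$-cycle hypothesis, such a saving is incompatible with a polylogarithmic dependence on the accuracy.

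The result is asymptotic. The exponent $37$ has not been optimized, and rounding errors have not been analyzed. When a fixed fraction of the spectrum lies below $4\lambda_s$, Theorem 4.4 gives no improvement over existing methods. We do not know whether the factor $s$ can be avoided in that case.

## APPENDIX A. A GAP-FREE LEMMA ON SUBSPACE ITERATION

The following is a variant of the known gap-free analysis of subspace iteration; compare [17]. We include a proof because Theorem 4.3 needs the residual bound.

**Lemma A.1.** *Let $K'$ be symmetric positive definite, with eigenvalues $a_1\ge\dots\ge a_t$. Assume that $t$ and $a_1/a_t$ are $n^{O(1)}$, that $s\le t$, and that $1/n\le\zeta\le1/2$. After $O(L/\zeta)$ steps of subspace iteration from a Gaussian $t\times s$ matrix, the orthonormal Ritz vectors $Z$ and the Ritz values $\hat a_1\ge\dots\ge\hat a_s$ satisfy, w.h.p.,*
$$|\hat a_i-a_i|\le3\zeta a_s\quad(i\le s),\qquad \|K'Z-Z\operatorname{diag}(\hat a_i)\|\le3\zeta a_s .$$

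*Proof.* Work in an eigenbasis. Split the initial matrix into its first $s$ rows $G_1$ and the remaining rows $G_2$. The standard tail bounds for Gaussian matrices give $\|G_2G_1^{-1}\|\le n^{O(1)}$ w.h.p.

After $j$ steps, the subspace is spanned by the columns of $\binom IY$, where
$$Y_{li}=(a_l/a_i)^j(G_2G_1^{-1})_{li},\qquad i\le s<l .$$
For a suitable $j=O(L/\zeta)$, the entries with $a_i>(1+\zeta)a_s$ or $a_l<(1-\zeta)a_s$ are negligible. Set them to zero. Since $\binom IY$ has no singular value below one, the subspace moves by a negligible angle. Its Ritz values and the norm of its Ritz residual then change by at most $\zeta a_s$.

The modified subspace is an orthogonal sum of two parts. The first is the invariant subspace of all eigenvalues above $(1+\zeta)a_s$, on which the Ritz pairs are exact. The second lies in the invariant subspace of the eigenvalues in $[(1-\zeta)a_s,(1+\zeta)a_s]$, on which $K'$ differs from $a_sI$ by at most $\zeta a_s$. Both estimates thus hold for the modified subspace with $2\zeta a_s$ in place of $3\zeta a_s$, and the lemma follows. $\square$
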